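\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S^{d-1}}
\newcommand{\Pt}{\mathscr P_2}
\newcommand{\Ex}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\lsw}{\ell_{SW}}
\newcommand{\step}[1]{\smallskip\noindent\emph{Step #1$^\circ$.}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

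\title[Sliced Wasserstein geodesics near discrete measures]{Sliced Wasserstein geodesics near discrete measures and their escape from convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The sliced Wasserstein distance is not a length metric. Park and Slep\v{c}ev proved that the length metric $\lsw$ it induces has geodesics, and asked whether a geodesic between two measures on the unit ball of $\R^d$ remains supported in the ball. Here we show that the answer is no for every $d\ge2$. There are endpoints with two atoms each, and also endpoints with smooth positive densities, for which the midpoint of every geodesic has at least $49\%$ of its mass outside the ball. The only closed sets within which a geodesic can always be found are affine subspaces and convex subsets of lines.

The examples come from a sharp comparison of $\lsw$ with the Wasserstein distance $W$. When the atoms of a fixed discrete measure are displaced by $\eps u_1,\dots,\eps u_n$, we prove that the deficit $W^2/d-\lsw^2$ is $O(\eps^4)$, where $O(\eps^3)$ was known. If no three atoms are collinear, we identify the coefficient of $\eps^4$ and show that the blow-up limits of geodesics consist of self-similar clouds at scale $\eps^2t(1-t)$. We also prove a quartic lower bound on the deficit, with optimal exponent, for arbitrary measures with finite second moments.
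\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\subsection*{Notation}
\begin{itemize}
\item[] $\Pt(K)$ -- probability measures supported in $K$ with finite second moment
\item[] $\sigma$ -- the uniform probability measure on $\Sp$
\item[] $\hat\rho^a$ -- the image of a measure $\rho$ under $x\mapsto x\cdot a$
\item[] $|p\wedge q|$ -- the area of the parallelogram spanned by $p$ and $q$
\item[] $\A$, $\D$ -- the action and the deficit; see \eqref{eq:action} and \eqref{eq:deficit}
\item[] $\lambda_p$ -- the measure on directions orthogonal to $p$; see \eqref{eq:lambda}
\item[] $H$, $I$ -- the overlap of two numbers and of two measures on $\R$; see \eqref{eq:H} and \eqref{eq:I}
\item[] $\M$, $\G$, $\Gamma$ -- the size and the gain of a family of clouds, and their best ratio; see \eqref{eq:MG}
\end{itemize}

\section{Introduction}

The sliced Wasserstein distance $SW$ of Rabin, Peyr\'e, Delon, and Bernot~\cite{RPDB} replaces a transport problem in $\R^d$ by a family of problems on the line. Its intrinsic geometry was developed by Park and Slep\v{c}ev~\cite{PS}. They showed that any two measures are joined by a shortest curve, whose length $\lsw$ can exceed $SW$. They also showed that near a discrete measure both $SW$ and $\lsw$ agree to leading order with $W/\sqrt d$, where $W$ is the quadratic Wasserstein distance.

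Their geodesics are obtained by compactness, and little is known about their shape. In particular, the following problem is left open in~\cite[Remark 4.7]{PS}: if both endpoints are supported in the closed unit ball, is the same true along the geodesic? This holds for $W$. It also holds when $\lsw=SW$ for the given endpoints, since the projections of the geodesic are then displacement interpolations.

Here we answer the question negatively in every dimension $d\ge2$. Let $y=(e_1+e_2)/2$ and $0<m<1$, and consider
\begin{equation}\label{eq:example}
\mu=(1-m)\delta_{e_1}+m\delta_y,\qquad \nu=(1-m)\delta_{e_1}+m\delta_{(1+\eps)y}.
\end{equation}
Optimal transport leaves the atom at $e_1$ at rest. We show that every sliced Wasserstein geodesic spreads it out, so that at each fixed time $t\in(0,1)$ the mass outside the ball tends to $(1-m)/2$ as $\eps\to0$.

The reason can be explained informally. When two pieces of mass overlap in a projection, only their mean velocity is paid for. Suppose two atoms have transverse relative speed $\eps$. Inflating both to size $h$ costs an action of order $h^2$. It makes them overlap in a set of directions of measure about $h$, which saves an action of order $\eps^2h$. The best choice is $h\sim\eps^2$, with a net saving of order $\eps^4$. Most of our work consists in proving that no curve does better. The difficulty is that curves of finite sliced length need not come from a motion of particles in $\R^d$; see~\cite[Remark 3.9]{PS} and~\cite{Hop}.

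\subsection{Setting}
Throughout, $d\ge2$. For $\mu,\nu\in\Pt(\R^d)$ and for an $SW$-absolutely continuous curve $(\mu_t)_{t\in[0,1]}$ with metric derivative $|\mu'|_{SW}$, put
\begin{equation}\label{eq:action}
SW^2(\mu,\nu)=\int W^2(\hat\mu^\theta,\hat\nu^\theta)\,d\sigma(\theta),\qquad
\A=\int_0^1|\mu'|_{SW}^2(t)\,dt.
\end{equation}
Then $\lsw^2(\mu,\nu)$ is the infimum of the action $\A$ over curves from $\mu$ to $\nu$. By a \emph{geodesic} we mean a minimizer, that is, a shortest curve with constant speed.

We use three facts from~\cite[Section 4]{PS}. First, $SW\le\lsw\le W/\sqrt d$. Second, any two measures in $\Pt(\R^d)$ are joined by a geodesic (Proposition 4.5 there). Third, $\lsw$ is lower semicontinuous under narrow convergence of both arguments (Corollary 4.4 there). We define the \emph{deficit} by
\begin{equation}\label{eq:deficit}
\D(\mu,\nu)=\frac1dW^2(\mu,\nu)-\lsw^2(\mu,\nu)\ge0.
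\end{equation}

\subsection{Summary of results}\mbox{}

\emph{A lower bound for all measures.}
Theorem~\ref{thm:global} gives a universal constant $c>0$ such that, for any $\mu,\nu\in\Pt(\R^d)$ and any optimal plan $\gamma$ between them,
\[
\D(\mu,\nu)\ge\frac cd\iint\frac{|(x-x')\wedge(y-y')|^4}{\max\{|x-x'|,|y-y'|\}^6}\,d\gamma(x,y)\,d\gamma(x',y').
\]
If $\mu$ is not supported on a line, it follows that $\lsw=W/\sqrt d$ only when $\nu$ is a translated dilate of $\mu$.
\smallskip

\emph{Sharp comparison near discrete measures.}
Fix $\mu=\sum_{i=1}^nm_i\delta_{y_i}$ and vectors $u_i$, and let $\nu_\eps=\sum_im_i\delta_{y_i+\eps u_i}$. The comparison in~\cite[Theorem 5.5]{PS} gives $\D(\mu,\nu_\eps)=O(\eps^3)$. Theorem~\ref{thm:apriori} improves this to $O(\eps^4)$, and shows that every geodesic lies within $O(\eps^2)$ of the Wasserstein geodesic. Theorems~\ref{thm:global} and~\ref{thm:apriori} together show that the exponent $4$ is optimal in both.
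\smallskip

\emph{Asymptotic shape of geodesics.}
If no three of the $y_i$ are collinear, Theorem~\ref{thm:main} states that
\[
\lsw^2(\mu,\nu_\eps)=\frac1dW^2(\mu,\nu_\eps)-\frac{\Gamma^2}{48}\,\eps^4+o(\eps^4),
\]
where $\Gamma$ is the value of a static variational problem. Along subsequences, the geodesic near the $i$-th atom is asymptotic to a fixed profile dilated by $\eps^2t(1-t)$, and the profiles solve that problem. For two atoms with nonzero transverse relative velocity, the profiles are even densities on a line (Proposition~\ref{prop:two}).
\smallskip

\emph{Escape from convex sets.}
Let $K$ be closed and convex, and neither an affine subspace nor a subset of a line. For any $\tau\in(0,\frac12)$, Theorem~\ref{thm:escape} gives two-atom measures on $K$ such that every geodesic between them has $\mu_t(K)<\frac12+\tau$ for all $t\in[\tau,1-\tau]$. This persists under small perturbations of the endpoints. Theorem~\ref{thm:class} then answers the question of~\cite{PS} for all nonempty closed sets: $\Pt(K)$ contains a geodesic between any two of its elements exactly when $K$ is an affine subspace or a convex subset of a line.

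\subsection{Related works}
Kitagawa and Takatsu~\cite{KT} showed, independently of~\cite{PS}, that the $SW$ space is not geodesic. Hopper~\cite{Hop} constructed explicit geodesics that are not Wasserstein geodesics, and deduced that $\lsw$ and $W$ are not bi-Lipschitz equivalent for $d\ge3$. These curves satisfy $\lsw=SW$, so they stay in the convex hull of the supports of their endpoints.

The closest result on supports is due to D\'iaz Mart\'in and Murphy~\cite[Example 2]{DM}, who show that $SW$ barycenters need not preserve a convex support constraint. A barycenter minimizes a sum of squared $SW$ distances. As $SW$ is not a length metric, this is a different problem from finding the midpoint of a geodesic.

Global H\"older comparisons of sliced and classical distances are studied in~\cite{CFMW,NS,Zig}. Niles-Weed and Shkrob~\cite{NS} also obtain a Lipschitz comparison at discrete measures under weaker hypotheses than those of~\cite{PS}. Han~\cite{Han} studies rigidity and stability for the larger deficit $W^2/d-SW^2$, where the homothety condition of Corollary~\ref{cor:rigid} already appears. These results concern $SW$ and do not detect the fourth-order term of $\lsw^2$.

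Several of our tools are known. The quantile embedding appears in~\cite{KPR}. The averaging of velocities under projection, and the resulting loss of speed, are described in~\cite[Section 3.1]{PS}. Lemma~\ref{lem:calib} is a calibration argument in the spirit of the Hamilton--Jacobi duality of Benamou and Brenier~\cite{BB}.

\section{Basic properties of the action}

In this section we record two descriptions of the action, one for lower bounds and one for upper bounds. We then introduce the quantities that measure overlap.

\subsection{Two descriptions of the action}
Equip $\Omega=\Sp\times(0,1)$ with the product of $\sigma$ and Lebesgue measure, and write $\theta$ for the first coordinate.

\begin{lemma}[Quantile process]\label{lem:quantile}
Let $(\mu_t)$ have finite action. There is a real process $X$ on $\Omega$ with paths in $H^1(0,1)$ such that $\A=\Ex\int_0^1\dot X_t^2\,dt$ and, for a.e.\ $\theta$, the law of $X_t$ given $\theta$ is $\hat\mu_t^\theta$ for all $t$.
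\end{lemma}

\begin{proof}
Sending a measure to the quantile functions of its projections embeds $(\Pt(\R^d),SW)$ isometrically in $L^2(\Omega)$. The curve becomes an element $X$ of $H^1(0,1;L^2(\Omega))=L^2(\Omega;H^1(0,1))$ with the stated action. For a.e.\ $\theta$ the laws agree at all rational times. They then agree at all times, since convergence in $SW$ implies narrow convergence~\cite{BG}.
\end{proof}

\begin{lemma}\label{lem:variance}
Let $Y$ be a process in $\R^d$ with $C^1$ paths and $\Ex\sup_t(|Y_t|^2+|\dot Y_t|^2)<\infty$. The curve of its laws $\mu_t$ satisfies
\[
\A\le\frac1d\,\Ex\int_0^1|\dot Y_t|^2dt-\int_0^1\!\!\int\Ex\Var(\dot Y_t\cdot\theta\mid Y_t\cdot\theta)\,d\sigma(\theta)\,dt.
\]
\end{lemma}

\begin{proof}
The field $v_t^\theta(r)=\Ex[\dot Y_t\cdot\theta\mid Y_t\cdot\theta=r]$ solves $\partial_t\hat\mu_t^\theta+\partial_r(v_t^\theta\hat\mu_t^\theta)=0$. Its $L^2(\hat\mu_t^\theta)$ norm therefore bounds the Wasserstein speed of $\hat\mu_t^\theta$~\cite[Theorem 8.3.1]{AGS}, and
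\[
W^2(\hat\mu_s^\theta,\hat\mu_t^\theta)\le(t-s)\int_s^t\|v_a^\theta\|_{L^2(\hat\mu_a^\theta)}^2\,da\qquad(s<t).
\]
Average in $\theta$, divide by $(t-s)^2$, and let $s\to t$. It remains to use $\|v_t^\theta\|^2=\Ex(\dot Y_t\cdot\theta)^2-\Ex\Var(\dot Y_t\cdot\theta\mid Y_t\cdot\theta)$ and $\int(x\cdot\theta)^2d\sigma=|x|^2/d$.
\end{proof}

In our applications $Y_t\cdot\theta$ is a finite mixture whose $l$-th component has unnormalized density $f_l(r)$ and velocity $v_l(r)$. The expected conditional variance is then $\int\min_v\sum_lf_l(v_l-v)^2\,dr$. For any $i\ne j$,
\begin{equation}\label{eq:H}
\min_v\sum_lf_l(v_l-v)^2\ge H(f_i,f_j)(v_i-v_j)^2,\qquad H(a,b):=\frac{ab}{a+b},\quad H(0,0):=0.
\end{equation}

\subsection{Overlaps}
Write $\sigma_p$ for the uniform probability measure on $\Sp\cap p^\perp$, where $p\ne0$. In the coordinates $\theta=sp/|p|+\sqrt{1-s^2}\,\omega$ we have $d\sigma=\kappa_d(1-s^2)^{(d-3)/2}\,ds\,d\sigma_p(\omega)$, with $\kappa_d$ comparable to $\sqrt d$. Set
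\begin{equation}\label{eq:lambda}
\lambda_p=\frac{\kappa_d}{|p|}\,\sigma_p.
\end{equation}
These coordinates show that $\sigma\{|p\cdot\theta|\le h\}\le C_dh/|p|$. They also show that if $p_h\to p\ne0$ as $h\to0$, then
\begin{equation}\label{eq:band}
\frac1h\int F\Big(\theta,\frac{p_h\cdot\theta}h\Big)d\sigma\longrightarrow\iint F(\theta,\zeta)\,d\zeta\,d\lambda_p(\theta)\qquad\text{for }F\in C_c(\Sp\times\R).
\end{equation}
If $p(t)$ is affine and does not vanish on $[0,1]$, then for bounded Borel $F$ we have the Kac--Rice type formula
\begin{equation}\label{eq:rice}
\int\sum_{t\in(0,1):\,p(t)\cdot\theta=0}F(t,\theta)\,d\sigma=\int_0^1\!\!\int F(t,\theta)\,|\dot p\cdot\theta|\,d\lambda_{p(t)}\,dt.
\end{equation}
Indeed, both sides define finite measures, so it suffices to treat continuous $F$. Take a probability density $\chi\in C_c(\R)$, integrate $h^{-1}F|\dot p\cdot\theta|\chi(p(t)\cdot\theta/h)$ in $t$ and $\theta$ in either order, and let $h\to0$.

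Let $\alpha,\beta$ be finite nonnegative measures on $\R$, and let $f,g$ be the densities of their absolutely continuous parts. Their \emph{overlap} is
\begin{equation}\label{eq:I}
I(\alpha,\beta)=\iint_{\R^2}H(f(r),g(s))\,dr\,ds.
\end{equation}
The function $H$ is concave, nondecreasing in each variable, and homogeneous of degree one. The overlap is unchanged when either measure is translated, and is multiplied by $|a|$ when both are dilated by $a$. Using $H\le f(r)$ where $|s|\le|r|$, and $H\le g(s)$ elsewhere, we get
\begin{equation}\label{eq:Ibound}
I(\alpha,\beta)\le2\int|r|\,d(\alpha+\beta).
\end{equation}

\section{A lower bound on the deficit}

In this section we shorten an arbitrary Wasserstein geodesic by adding noise to pairs of its particles.

\begin{theorem}\label{thm:global}
There is a universal $c>0$ such that, for all $\mu,\nu\in\Pt(\R^d)$ and every optimal plan $\gamma$ between them,
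\begin{equation}\label{eq:global}
\D(\mu,\nu)\ge\frac cd\iint\frac{|(x-x')\wedge(y-y')|^4}{\max\{|x-x'|,|y-y'|\}^6}\,d\gamma(x,y)\,d\gamma(x',y'),
\end{equation}
with the convention $0/0=0$.
\end{theorem}

\begin{proof}
Take independent random variables $(x_0,y_0)\sim\gamma$, $(x_1,y_1)\sim\gamma$, a fair coin $k\in\{0,1\}$, and $Z\sim N(0,d^{-1}\mathrm{Id})$. Put
\[
p=x_1-x_0,\qquad q=y_1-y_0,\qquad M=\max\{|p|,|q|\},\qquad S=|p\wedge q|^2/M^3\le M.
\]
For a constant $c_1\in(0,1]$, let $a_t=c_1St(1-t)$ and $Y_t=(1-t)x_k+ty_k+a_tZ$. The laws of $Y_t$ join $\mu$ to $\nu$, and
\[
\Ex\int_0^1|\dot Y_t|^2dt=W^2(\mu,\nu)+\frac{c_1^2}3\,\Ex S^2.
\]

Further conditioning decreases the expected conditional variance, so we may condition on both pairs. Suppose $S>0$ and $0<t<1$, and let $p_t=(1-t)p+tq\ne0$. Then $Y_t\cdot\theta$ is an equal mixture of two Gaussians with standard deviation $a_t/\sqrt d$, whose means differ by $p_t\cdot\theta$. At every point their velocities differ by $b\cdot\theta$, where $b=q-p-(\dot a_t/a_t)p_t$. The component $b^\perp$ of $b$ orthogonal to $p_t$ has length $|p\wedge q|/|p_t|\ge|p\wedge q|/M$.

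Consider the band $B=\{\theta:|\theta\cdot p_t|/|p_t|\le a_t/(M\sqrt d)\}$. On $B$ the means differ by at most one standard deviation, so the two components satisfy $\int H(f_0,f_1)\,dr\ge c_2$. Also $\sigma(B)\ge c_3a_t/M$. Here $c_2,c_3>0$ are universal. The band is invariant under rotations fixing $p_t$ and under reflection in $p_t^\perp$. On it, the part of $\theta$ orthogonal to $p_t$ has squared length at least $1-1/d$. Hence
\[
\int_B(b\cdot\theta)^2d\sigma\ge\frac{|b^\perp|^2}d\,\sigma(B)\ge\frac{c_3}d\,Sa_t.
\]
Lemma~\ref{lem:variance} and \eqref{eq:H} now give $d\,\D(\mu,\nu)\ge(c_1c_2c_3/6-c_1^2/3)\,\Ex S^2$. We conclude by choosing $c_1$ small.
\end{proof}

\begin{corollary}[Rigidity]\label{cor:rigid}
For $\mu,\nu\in\Pt(\R^d)$, one has $\lsw(\mu,\nu)=W(\mu,\nu)/\sqrt d$ if and only if $SW(\mu,\nu)=W(\mu,\nu)/\sqrt d$. If $\mu$ is not supported on a line, this happens exactly when $\nu$ is the image of $\mu$ under a map $x\mapsto ax+b$ with $a\ge0$.
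\end{corollary}

\begin{proof}
If $\D=0$, then $x-x'$ and $y-y'$ are linearly dependent for any two points of $\supp\gamma$. Their scalar product is nonnegative by optimality. Thus every projection of $\gamma$ is monotone, hence optimal, and $SW=W/\sqrt d$. The converse follows from $SW\le\lsw\le W/\sqrt d$.

On three points of $\supp\gamma$ whose first coordinates are not collinear, the dependence forces $y=ax+b$ with common $a\ge0$ and $b$. Any other $x$ lies off the line through some two of these three, so the same relation holds there. Conversely, all projections of such a map are monotone.
\end{proof}

\section{Comparison with the Wasserstein distance near discrete measures}\label{sec:apriori}

In this section and the next we fix $n\ge2$ distinct points $y_i$, masses $m_i>0$ with sum one, and vectors $u_i$. Constants $C$ may depend on these data and on $d$, and $\eps>0$ is always sufficiently small. We write
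\[
h=\eps^2,\qquad y_i(t)=y_i+\eps tu_i,\qquad\bar\mu_t=\sum_im_i\delta_{y_i(t)},\qquad\mu=\bar\mu_0,\qquad\nu_\eps=\bar\mu_1.
\]
Then $W^2(\mu,\nu_\eps)=\eps^2\sum_im_i|u_i|^2$. Double indices denote differences, as in $u_{ij}=u_i-u_j$, $y_{ij}=y_i-y_j$, and $y_{ij}(t)=y_i(t)-y_j(t)$. The sets $V_i(t)$ are the Voronoi cells of the points $y_i(t)$. Ties are always broken in favor of the smallest index.

\begin{theorem}\label{thm:apriori}
One has $\D(\mu,\nu_\eps)\le C\eps^4$. Every geodesic $(\mu_t)$ from $\mu$ to $\nu_\eps$ satisfies $\sup_tW(\mu_t,\bar\mu_t)\le C\eps^2$.
\end{theorem}

\begin{remark}
If some $u_{ij}$ is not parallel to $y_{ij}$, Theorem~\ref{thm:global} gives $\D(\mu,\nu_\eps)\ge\eps^4/C$. Conversely, the integrand of \eqref{eq:global} is $M^2(|p\wedge q|/M^2)^4$ in the notation of its proof, and Theorem~\ref{thm:apriori} shows that this exponent $4$ cannot be lowered.

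No such improvement holds for $SW$ itself. If $p$ and $q$ form an angle $\phi\le\pi/2$, then for the measures $\frac12(\delta_p+\delta_{-p})$ and $\frac12(\delta_q+\delta_{-q})$ we have
\[
W^2-d\,SW^2=|p-q|^2-d\int(|p\cdot\theta|-|q\cdot\theta|)^2d\sigma=\frac4\pi|p||q|(\sin\phi-\phi\cos\phi).
\]
This is of order $\phi^3$.
\end{remark}

We compare a curve with the velocity of the nearest projected atom. For a direction $\theta$ put $z_i(t)=y_i(t)\cdot\theta$ and $b_i=\dot z_i=\eps u_i\cdot\theta$. Define $w(t,r)=b_i$ when $z_i(t)$ is the nearest of these points to $r$. The closed Voronoi interval of $z_i(t)$ consists of those $r$ to which no $z_l(t)$ is strictly nearer. Let $\varphi_i(t,\theta,\cdot)$ be the continuous function that equals $|r-z_i(t)|$ on this interval and is constant on each side of it. It is $1$-Lipschitz.

Let $(\mu_t)$ be a curve of finite action from $\mu$ to $\nu_\eps$, with quantile process $X$. We set
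\begin{gather*}
D_t=\min_i|X_t-z_i(t)|,\qquad J_i(t,\theta)=\int\varphi_i(t,\theta,x\cdot\theta)\,d(\mu_t-\bar\mu_t)(x),\\
\E=\Ex\int_0^1\dot D_t^2\,dt,\qquad
\T=2h\sum_{i<j}\int_0^1\!\!\int(u_{ij}\cdot\theta)^2\,|J_i(t,\theta)|\,d\lambda_{y_{ij}(t)}\,dt.
\end{gather*}
Note that $D_0=D_1=0$. Two absolutely continuous functions have the same derivative a.e.\ on the set where they agree, and therefore
\begin{equation}\label{eq:Ddot}
|\dot D_t|=|\dot X_t-w(t,X_t)|\quad\text{for a.e.\ }t.
\end{equation}

\begin{lemma}[Calibration with collisions]\label{lem:calib}
Every such curve satisfies $\A\ge\frac1dW^2(\mu,\nu_\eps)+\E-\T$.
\end{lemma}

\begin{proof}
For a.e.\ $\theta$ the points $z_i(t)$ are distinct at $t=0$ and at $t=1$. Fix such a direction. A \emph{collision} is a point $c=(t_c,z_c)\in(0,1)\times\R$ lying on at least two of the lines $z_i(\cdot)$. There are finitely many collisions. Let $i_c<j_c$ be the indices of the two lines through $c$ with extreme slopes, and let $\Delta_c=|b_{i_c}-b_{j_c}|$.

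Between collision times, the cells of neighbors $z_i,z_j$ are separated by a line of slope $(b_i+b_j)/2$. The functions $b_ir-b_i^2t/2$ and $b_jr-b_j^2t/2$ have constant difference along that line. So on each such time interval there is a continuous function $\Phi(t,r)$ which equals $b_ir-b_i^2t/2$ plus a constant on the $i$-th cell. It is unique up to one additive constant.

Just before a collision, the slowest of the colliding points is the rightmost of them. Just after it, the fastest is. Thus at time $t_c$ the field $w=\partial_r\Phi$ jumps by $\Delta_c\operatorname{sign}(r-z_c)$ on the Voronoi interval of $z_c$. It does not jump on the intervals of points that do not collide. We may therefore choose the additive constants successively so that
\[
\Phi(t+,r)-\Phi(t-,r)=\sum_{c:\,t_c=t}\Delta_c\,\varphi_{i_c}(t,\theta,r).
\]

As for \eqref{eq:Ddot}, we have $\frac d{dt}\Phi(t,X_t)=w\dot X_t-w^2/2$ a.e. Integrating the identity $\dot X^2=(\dot X-w)^2+2(w\dot X-w^2/2)$ gives
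\[
\int_0^1\dot X_t^2dt=\int_0^1\dot D_t^2dt+2\Phi(1,X_1)-2\Phi(0,X_0)-2\sum_c\Delta_c\,\varphi_{i_c}(t_c,\theta,X_{t_c}).
\]
This holds for every $H^1$ path, in particular for the path $z_i$, for which $D=0$. Take the expectation given $\theta$, and subtract the identities for the $z_i$ with weights $m_i$. The endpoint terms cancel, and we obtain
\[
\Ex\Big[\int_0^1(\dot X_t^2-\dot D_t^2)\,dt\Bigm|\theta\Big]=\sum_im_ib_i^2-2\sum_c\Delta_c\,J_{i_c}(t_c,\theta).
\]
The last sum is at most $\sum_{i<j}\sum_{t:\,z_i(t)=z_j(t)}\eps|u_{ij}\cdot\theta|\,|J_i(t,\theta)|$. We conclude by integrating in $\theta$ and applying \eqref{eq:rice} with $p(t)=y_{ij}(t)$.
\end{proof}

For $\delta>0$ we introduce
\[
\Theta_\delta=\{\theta:|z_i(t)-z_j(t)|>2\delta\text{ for all }t\text{ and }i\ne j\},\qquad
\Omega_\delta=\{\theta\in\Theta_\delta,\ \sup_tD_t<\delta\}.
\]
We have $\sigma(\Theta_\delta^c)\le C(\delta+\eps)$ and $\sup_tD_t^2\le\int_0^1\dot D_t^2dt$. Let $\iota$ be the random index with $X_0=z_\iota(0)$. By continuity of paths,
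\begin{equation}\label{eq:noswitch}
|X_t-z_\iota(t)|=D_t\quad\text{for all $t$, on the event }\Omega_\delta.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:apriori}]
We first show that, for all $t$ and $i$,
\begin{equation}\label{eq:control}
\int_{V_i(t)}|x-y_i(t)|^2\,d\mu_t\le C\E,\qquad|\mu_t(V_i(t))-m_i|\le C\E.
\end{equation}

\step1 We use a union bound, as in the proof of~\cite[Lemma 7.4]{PS}. There is $c=c(d,n)>0$ such that $\sigma\{|p\cdot\theta|<c|p|\}\le1/(2n)$ for all $p$. Hence, for every $x$,
\[
\int\min_i|(x-y_i(t))\cdot\theta|^2d\sigma\ge\frac{c^2}2\min_i|x-y_i(t)|^2.
\]
The $\mu_t$-integral of the left side is $\Ex D_t^2\le\E$. This proves the first bound in \eqref{eq:control}.

\step2 Fix $\delta$, independent of $\eps$, with $\sigma(\Theta_\delta)>\frac12$. Choose $\theta\in\Theta_\delta$ outside the null set of Lemma~\ref{lem:quantile} such that $\Ex[\int\dot D_t^2dt\mid\theta]\le2\E$. By \eqref{eq:noswitch} and Markov's inequality,
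\[
\mu_t\{x:|x\cdot\theta-z_i(t)|<\delta\}\ge m_i-2\E/\delta^2.
\]
A point of this set that lies in $V_j(t)$ with $j\ne i$ satisfies $|x-y_j(t)|>\delta$. By Step 1$^\circ$, such points have total mass at most $C\E$. Thus $\mu_t(V_i(t))\ge m_i-C\E$ for every $i$. Both families of masses sum to one, so the second bound follows.

\step3 Collapse each cell to its center and then correct the masses. By \eqref{eq:control} this gives $W^2(\mu_t,\bar\mu_t)\le C\E$. Since $|J_i|\le W(\mu_t,\bar\mu_t)$, we get $\T\le Ch\sqrt\E$. For a geodesic, Lemma~\ref{lem:calib} yields
\[
0\le\D(\mu,\nu_\eps)\le\T-\E\le Ch\sqrt\E-\E.
\]
Consequently
\begin{equation}\label{eq:Ebound}
\E\le Ch^2,
\end{equation}
and both assertions follow.
\end{proof}

\section{Asymptotic shape of geodesics}\label{sec:shape}

We now magnify the geodesics by the factor $1/h$ around each atom. A \emph{family of clouds} is a tuple $\rho=(\rho_1,\dots,\rho_n)$ of nonnegative measures on $\R^d$ with masses $m_i$ and finite second moments. With $\lambda_{ij}=\lambda_{y_{ij}}$, define
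\begin{equation}\label{eq:MG}
\begin{gathered}
\M(\rho)=\Big(\frac1d\sum_i\int|\xi|^2d\rho_i\Big)^{1/2},\qquad
\G(\rho)=\sum_{i<j}\int(u_{ij}\cdot\theta)^2\,I(\hat\rho_i^\theta,\hat\rho_j^\theta)\,d\lambda_{ij}(\theta),\\
\Gamma=\sup\{\G(\rho)/\M(\rho):\M(\rho)>0\}.
\end{gathered}
\end{equation}
Both functionals are homogeneous of degree one under a common dilation of the clouds. By \eqref{eq:Ibound}, $\Gamma$ is finite. It is positive exactly when some $u_{ij}$ is not parallel to $y_{ij}$.

Given a geodesic $(\mu_t^\eps)$ from $\mu$ to $\nu_\eps$, let $\rho_{i,t}^\eps$ be the image of $\mu_t^\eps|_{V_i(t)}$ under $x\mapsto(x-y_i(t))/h$.

\begin{theorem}[Fourth-order expansion and self-similarity]\label{thm:main}
Assume that no three of the $y_i$ are collinear. Then
\[
\lim_{\eps\to0}\eps^{-4}\,\D(\mu,\nu_\eps)=\frac{\Gamma^2}{48}.
\]
Moreover, for any sequence $\eps\to0$ and any choice of geodesics, there are a subsequence and a family of clouds $\rho$ with the following properties.
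\begin{enumerate}
\item[(i)] Each $\rho_i$ has barycenter $0$, $\M(\rho)=\Gamma/4$, and $\G(\rho)=\Gamma\M(\rho)$.
\item[(ii)] Whenever $t_\eps\to t$ in $[0,1]$, the measures $\rho_{i,t_\eps}^\eps$ converge narrowly to the image of $\rho_i$ under $\xi\mapsto t(1-t)\xi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $U_{ij}=\{\theta:y_{li}\cdot\theta\ne0\text{ for all }l\ne i,j\}$. This set is open, and by our assumption it has full $\lambda_{ij}$-measure. In Step 1$^\circ$ we construct a competitor. In the remaining steps we pass to the limit in Lemma~\ref{lem:calib}.

\step1 We show that $\liminf h^{-2}\D(\mu,\nu_\eps)\ge\Gamma^2/48$. We may assume $\Gamma>0$.

The supremum defining $\Gamma$ can be restricted to clouds with continuous compactly supported densities. To see this, first move the mass outside a large ball to the origin. This does not increase $\M$, and $\G$ converges to its original value as the ball grows, by monotone convergence. Then convolve all clouds with one mollifier. This changes $\M$ arbitrarily little. It does not decrease $\G$, by Jensen's inequality and the monotonicity of $H$.

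Fix such clouds, and let $f_i^\theta$ be the density of $\hat\rho_i^\theta$. Let $(k,\xi)$ be a random pair with $\mathbb P(k=i,\ \xi\in\cdot)=\rho_i$. Put $a_t=ht(1-t)$ and $Y_t=y_k(t)+a_t\xi$. Since $\int_0^1\dot a_t\,dt=0$,
\[
\frac1d\,\Ex\int_0^1|\dot Y_t|^2dt=\frac1dW^2(\mu,\nu_\eps)+\frac{h^2}3\M(\rho)^2.
\]
The $i$-th component of $Y_t\cdot\theta$ is supported within $O(h)$ of $z_i(t)$ and has velocity $b_i+O(h)$. Take $\chi_{ij}\in C_c(U_{ij};[0,1])$. For small $\eps$ and $\theta\in\supp\chi_{ij}$, the $i$-th component meets no component other than the $j$-th. Hence the bounds \eqref{eq:H}, weighted by $\chi_{ij}$, can be added over pairs. At time $t$, the $\sigma$-average of the variance in Lemma~\ref{lem:variance} is therefore at least
\[
\eps^2\sum_{i<j}\int\chi_{ij}(\theta)\big((u_{ij}\cdot\theta)^2-O(\eps)\big)\int H\Big(f_i^\theta(r),f_j^\theta\Big(r+\frac{y_{ij}(t)\cdot\theta}{a_t}\Big)\Big)dr\,d\sigma.
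\]
Apply \eqref{eq:band} with $a_t$ in place of $h$, use Fatou's lemma for the variance in $t$, and let $\chi_{ij}\uparrow\one_{U_{ij}}$. We find
\[
\liminf h^{-2}\D(\mu,\nu_\eps)\ge\frac16\G(\rho)-\frac13\M(\rho)^2.
\]
Dilate the clouds so that $\M(\rho)=\Gamma/4$, and take the supremum. This proves the claim.

\step2 Now take geodesics along a sequence $\eps\to0$. By \eqref{eq:control} and \eqref{eq:Ebound},
\begin{equation}\label{eq:tight}
\int|\xi|^2d\rho_{i,t}^\eps\le C,\qquad|\rho_{i,t}^\eps(\R^d)-m_i|\le Ch^2.
\end{equation}
We use the event $\Omega_\delta$ with $\delta=\eps$. Its complement has probability at most $C\eps+\E/\eps^2\to0$. Define
\[
\eta_t^\eps=\one_{\Omega_\eps}\,(X_t-z_\iota(t))/h.
\]
By \eqref{eq:noswitch}, this process vanishes at $t=0,1$ and satisfies $|\dot\eta_t^\eps|=\one_{\Omega_\eps}|\dot D_t|/h$. By \eqref{eq:Ebound}, its laws on $C([0,1])$ are tight. Along a subsequence, $(\theta,\iota,\eta^\eps)$ converges in law to a triple $(\theta,\iota,\eta)$ with $\eta_0=\eta_1=0$. Lower semicontinuity of the Dirichlet integral gives
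\begin{equation}\label{eq:kinetic}
\int_0^1\|\dot\eta_t\|_{L^2}^2dt\le\liminf h^{-2}\,\Ex\Big[\one_{\Omega_\eps}\int_0^1\dot D_t^2dt\Big].
\end{equation}

Let $t_\eps\to t$ and $\chi\in C_c(\Sp\times\R)$. We compute $\Ex\chi(\theta,(X_{t_\eps}-z_i(t_\eps))/h)$ in two ways. On $\Omega_\eps\cap\{\iota\ne i\}$ the second argument has modulus at least $1/\eps$, so the expectation tends to $\Ex[\one_{\iota=i}\,\chi(\theta,\eta_t)]$. On the other hand, points outside $V_i(t_\eps)$ stay at a positive distance from $y_i(t_\eps)$, so it equals
\[
\iint\chi(\theta,\xi\cdot\theta)\,d\sigma\,d\rho_{i,t_\eps}^\eps(\xi)+O(h).
\]
Thus all narrow limit points of the tight sequence $\rho_{i,t_\eps}^\eps$ have the same projections in almost every direction. Their Fourier transforms are continuous, so they coincide. Call the limit $\rho_{i,t}$. It does not depend on the choice of $t_\eps$, and
\begin{equation}\label{eq:ident}
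\text{the law of $(\theta,\eta_t)$ restricted to $\{\iota=i\}$ is }d\sigma(\theta)\,d\hat\rho_{i,t}^\theta(r).
\end{equation}
In particular, $\rho(t):=(\rho_{i,t})_i$ is a family of clouds with $\M(\rho(t))=\|\eta_t\|_{L^2}$.

\step3 We show that
\begin{equation}\label{eq:Tlimit}
\limsup h^{-2}\T\le\T_0:=2\sum_{i<j}\int_0^1\!\!\int(u_{ij}\cdot\theta)^2\int|r|\,d(\hat\rho_{i,t}^\theta+\hat\rho_{j,t}^\theta)(r)\,d\lambda_{ij}\,dt.
\end{equation}
Let $\theta\perp y_{ij}(t)$, so that $z_i=z_j$. Omitting $t$ and $\theta$ from the notation, \eqref{eq:tight} gives
\[
J_i=\sum_l\int\big[\varphi_i(z_l+h\xi\cdot\theta)-\varphi_i(z_l)\big]\,d\rho_{l,t}^\eps(\xi)+O(h^2).
\]
Each bracket is at most $h|\xi\cdot\theta|$ in modulus. For $l\ne i,j$, the function $\varphi_i$ is constant within distance $|z_l-z_i|/2$ of $z_l$, so the bracket is also at most $2h^2|\xi|^2/|z_l-z_i|$. Therefore
\[
\frac{|J_i|}h\le\int|\xi\cdot\theta|\,d(\rho_{i,t}^\eps+\rho_{j,t}^\eps)+C\sum_{l\ne i,j}\min\Big\{1,\frac h{|y_{li}(t)\cdot\theta|}\Big\}+Ch.
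\]
Integrate this against $(u_{ij}\cdot\theta)^2\,d\lambda_{y_{ij}(t)}$, and note that $\lambda_{y_{ij}(t)}\to\lambda_{ij}$ narrowly. The middle term disappears in the limit, because it is bounded and tends to zero locally uniformly on $U_{ij}$. The first term converges by Step 2$^\circ$ and the moment bound in \eqref{eq:tight}. Dominated convergence in $t$ yields \eqref{eq:Tlimit}.

\step4 We show that the directions in which two clouds overlap contribute a further term to $\E$:
\begin{equation}\label{eq:Elimit}
\liminf h^{-2}\E\ge\int_0^1\|\dot\eta_t\|_{L^2}^2dt+\T_0-\int_0^1\G(\rho(t))\,dt.
\end{equation}
Fix $i<j$, and put $r_t=(X_t-z_i(t))/h$ and $s_t=(X_t-z_j(t))/h$. For a process $Z$ write $\langle Z\rangle=h^{-1}\Ex\int_0^1Z_t\,dt$. Functions of $(t,\theta,r,s)$ inside the brackets are evaluated at $(t,\theta,r_t,s_t)$. Define the locally finite measures
\[
dA=d\hat\rho_{i,t}^\theta(r)\,ds\,d\lambda_{ij}(\theta)\,dt,\qquad
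dB=dr\,d\hat\rho_{j,t}^\theta(s)\,d\lambda_{ij}(\theta)\,dt.
\]
Both are carried by the open set $O=(0,1)\times U_{ij}\times\{|r|\ne|s|\}$. Take $\psi\in C_c^\infty(O)$ and let
\[
\Psi(t,\theta,r,s)=\int_{-\infty}^0\psi(t,\theta,r+a,s+a)\,da,\qquad\text{so that}\quad\partial_r\Psi+\partial_s\Psi=\psi.
\]
We claim that
\begin{equation}\label{eq:claim}
\langle F\rangle\longrightarrow\int F\,d(A+B)
\end{equation}
if $F\in C_c(O)$, or if $F$ is $\partial_r\Psi$ or $\partial_s\Psi$ multiplied by a continuous function of $\theta$.

Each such $F$ is bounded and continuous, and has the following properties for some $R$. It vanishes unless $|r-s|\le R$, $r\ge-R$, and $\theta$ lies in a fixed compact subset of $U_{ij}$. For $r\ge R$ it has the form $F_\infty(t,\theta,s-r)$ with $\int F_\infty(t,\theta,\zeta)\,d\zeta=0$. The last property holds because for large $r$ the function $\Psi$ is a compactly supported function of $(t,\theta,s-r)$.

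For fixed $t$ we have $h^{-1}\Ex F=\sum_l\int F_l^\eps\,d\rho_{l,t}^\eps$, where
\[
F_l^\eps(\xi)=\frac1h\int F\Big(t,\theta,\ \xi\cdot\theta+\frac{y_{li}(t)\cdot\theta}h,\ \xi\cdot\theta+\frac{y_{lj}(t)\cdot\theta}h\Big)d\sigma.
\]
The last two arguments differ by $y_{ij}(t)\cdot\theta/h$, so these functions are uniformly bounded. By \eqref{eq:band} and equicontinuity, locally uniformly in $\xi$,
\[
F_i^\eps(\xi)\to\iint F(t,\theta,\xi\cdot\theta,s)\,ds\,d\lambda_{ij},\qquad
F_j^\eps(\xi)\to\iint F(t,\theta,r,\xi\cdot\theta)\,dr\,d\lambda_{ij}.
\]
For $l\ne i,j$, bounded $\xi$, and small $\eps$, the integrand of $F_l^\eps$ equals $\one_{y_{li}\cdot\theta>0}\,F_\infty(t,\theta,y_{ij}(t)\cdot\theta/h)$. The indicator is continuous on $U_{ij}$, so \eqref{eq:band} gives $F_l^\eps\to0$ locally uniformly. Step 2$^\circ$ and dominated convergence in $t$ now prove \eqref{eq:claim}.

Next we identify the flux. The function $t\mapsto\Psi(t,\theta,r_t,s_t)$ vanishes at $t=0,1$. Integrating its derivative gives
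\[
\langle\psi\dot X\rangle=\langle b_i\partial_r\Psi+b_j\partial_s\Psi\rangle-h\langle\partial_t\Psi\rangle.
\]
Here $\langle\partial_t\Psi\rangle$ is bounded, since $\partial_t\Psi$ is bounded and vanishes for large $|r-s|$. We also have $\int\partial_s\Psi\,ds=\int\partial_r\Psi\,dr=0$. Thus \eqref{eq:claim} implies
\[
\eps^{-1}\langle\psi\dot X\rangle\longrightarrow\int\psi\,(u_i\cdot\theta)\,dA+\int\psi\,(u_j\cdot\theta)\,dB.
\]

Let $N_{ij}\subset(0,1)\times\Omega$ be the set where $\psi(t,\theta,r_t,s_t)\ne0$. On this set $X_t$ is within $O(h)$ of $z_i(t)$ and $z_j(t)$, and at a distance bounded below from all other $z_l(t)$. So on $N_{ij}$ we have $w(t,X_t)=b_j+(b_i-b_j)\one_{|r_t|<|s_t|}$. By \eqref{eq:Ddot} and \eqref{eq:claim},
\begin{equation}\label{eq:dual}
h^{-2}\,\Ex\int_0^1\one_{N_{ij}}\dot D_t^2dt\ge\frac2\eps\langle\psi(\dot X-w)\rangle-\langle\psi^2\rangle\longrightarrow\int(2\psi\bar v-\psi^2)\,d(A+B),
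\end{equation}
where
\[
\bar v=(u_{ij}\cdot\theta)\,(q-\one_{|r|<|s|}),\qquad q=\frac{dA}{d(A+B)}.
\]
On $O$ we have the identity
\[
(q-\one_{|r|<|s|})^2=q\one_{|s|<|r|}+(1-q)\one_{|r|<|s|}-q(1-q).
\]
For fixed $(t,\theta)$, integrate it against the corresponding slice of $A+B$. The first two terms give $2\int|r|\,d(\hat\rho_{i,t}^\theta+\hat\rho_{j,t}^\theta)$. The Lebesgue-singular part of the slice of $A$ is carried by a set $N\times\R$ with $|N|=0$. This set is null for the slice of $B$, so $q=1$ there. Similarly, $q=0$ on the singular part of the slice of $B$. The integral of $q(1-q)$ therefore involves only the absolutely continuous parts, and equals $I(\hat\rho_{i,t}^\theta,\hat\rho_{j,t}^\theta)$. It follows that $\bar v\in L^2(A+B)$ and
\[
\sum_{i<j}\int\bar v^2\,d(A+B)=\T_0-\int_0^1\G(\rho(t))\,dt,
\]
where $\bar v$, $A$, and $B$ depend on the pair.

Choose one test function for each pair. For small $\eps$ the sets $N_{ij}$ are pairwise disjoint, by the description above. They are also disjoint from $(0,1)\times\Omega_\eps$, since on $N_{ij}$ we have $|z_i-z_j|=O(h)<2\eps$. So we may add \eqref{eq:kinetic} and the inequalities \eqref{eq:dual}. Letting each $\psi$ tend to the corresponding $\bar v$ in $L^2(A+B)$ proves \eqref{eq:Elimit}.

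\step5 Put $a(t)=\|\eta_t\|_{L^2}=\M(\rho(t))$. Then $a\in H_0^1(0,1)$ and $|a'|\le\|\dot\eta_t\|_{L^2}$. We combine Step 1$^\circ$, Lemma~\ref{lem:calib}, \eqref{eq:Tlimit}, and \eqref{eq:Elimit}. The terms $\T_0$ cancel, and
\begin{align*}
-\frac{\Gamma^2}{48}&\ge\limsup\big(-h^{-2}\D\big)\ge\liminf\big(-h^{-2}\D\big)\ge\int_0^1\big(\|\dot\eta_t\|_{L^2}^2-\G(\rho(t))\big)dt\\
&\ge\int_0^1(a'^2-\Gamma a)\,dt=\int_0^1\Big(a'-\frac\Gamma4(1-2t)\Big)^2dt-\frac{\Gamma^2}{48}.
\end{align*}
Hence equality holds throughout. Since the initial sequence was arbitrary, this proves the formula for the limit. It also shows that $a(t)=\frac\Gamma4t(1-t)$, and that $\|\dot\eta_t\|_{L^2}=|a'(t)|$ and $\G(\rho(t))=\Gamma a(t)$ for a.e.\ $t$.

If $\Gamma=0$, then $\eta=0$ and we take $\rho_i=m_i\delta_0$. Otherwise, the identity $\|\dot\eta\|_{L^2}^2=a'^2+a^2\|(\eta/a)'\|_{L^2}^2$ shows that $\eta_t/a(t)$ is constant on $(0,1)$. By \eqref{eq:ident}, $\rho(t)$ is the dilate by $t(1-t)$ of a single family $\rho$. This family satisfies $\M(\rho)=\Gamma/4$ and $\G(\rho)=\Gamma\M(\rho)$. Finally, each $\rho_i$ has barycenter $0$, since otherwise translating it would decrease $\M$ without changing $\G$.
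\end{proof}

\section{Geodesics and convex sets}

In this section we describe the optimal clouds for two atoms. We then use them to decide which support constraints are compatible with geodesics.

\subsection{Two atoms}
Let $\Lambda=\Lambda(m_1,m_2)$ be the supremum of
\begin{equation}\label{eq:oneD}
I(\alpha,\beta)\Big/\Big(\int r^2\,d(\alpha+\beta)\Big)^{1/2}
\end{equation}
over measures on $\R$ with masses $m_1,m_2$ for which the denominator is finite and positive. By \eqref{eq:Ibound}, $0<\Lambda\le2$.

\begin{proposition}\label{prop:two}
Let $n=2$ and $p=y_2-y_1$. Suppose that the component $v$ of $u_2-u_1$ orthogonal to $p$ is nonzero. Then
\[
W^2(\mu,\nu_\eps)-d\,\lsw^2(\mu,\nu_\eps)=\frac{\Lambda^2|v|^4}{12\pi^2|p|^2}\,\eps^4+o(\eps^4).
\]
In Theorem~\ref{thm:main}, both clouds are supported on the line $\R v$ and have even densities with respect to length on that line.
\end{proposition}

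\begin{proof}
\step1 Choose coordinates with $v$ along $e_1$ and $p$ along $e_d$. The usual formulas for moments on the sphere give
\[
\int|\theta_1|^3d\lambda_p=L:=\frac2{\pi d|p|},\qquad\int|\theta_1|\theta_k^2\,d\lambda_p=\frac L2\quad(1<k<d).
\]
Let $\Sigma=\int\xi\xi^\top d(\rho_1+\rho_2)$. By the definition of $\Lambda$ and the Cauchy--Schwarz inequality,
\begin{align*}
\G(\rho)&\le\Lambda|v|^2\int\theta_1^2\,(\theta^\top\Sigma\theta)^{1/2}d\lambda_p
\le\Lambda|v|^2\Big(L\int|\theta_1|\,\theta^\top\Sigma\theta\,d\lambda_p\Big)^{1/2}\\
&=\Lambda|v|^2L\Big(\Sigma_{11}+\frac12\sum_{1<k<d}\Sigma_{kk}\Big)^{1/2}\le\Lambda|v|^2L\sqrt d\,\M(\rho).
\end{align*}
The last inequality is strict unless both clouds lie on $\R e_1$. If they do, and we identify them with measures $\alpha,\beta$ on $\R$, then homogeneity of $I$ gives $\G(\rho)=|v|^2L\,I(\alpha,\beta)$. Hence $\Gamma=\Lambda|v|^2L\sqrt d$, and the expansion follows from Theorem~\ref{thm:main}. Moreover, optimal clouds lie on $\R e_1$ and maximize \eqref{eq:oneD}.

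\step2 Let $(\alpha,\beta)$ maximize \eqref{eq:oneD}, and let $f,g$ be as in \eqref{eq:I}. Replace $f$ by its symmetric decreasing rearrangement, and move the singular part of $\alpha$ to the origin. This preserves $I$. By the layer-cake formula it strictly decreases the second moment, unless it leaves $\alpha$ unchanged. Thus $\alpha=f\,dr+m\delta_0$, where $f$ is even and nonincreasing on $(0,\infty)$. In particular, $\delta f(\delta/2)\to0$ as $\delta\to0$.

Suppose that $m>0$. Replace the atom by the constant density $k=m/(2\delta)$ on $[-\delta,\delta]$. The second moment increases by $m\delta^2/3$. As $I(\alpha,\beta)>0$, there is $N$ such that $1/N\le g\le N$ on a set of positive measure. For $s$ in this set, $\delta/2<|r|<\delta$, and small $\delta$,
\[
H(f(r)+k,g(s))-H(f(r),g(s))=\frac{kg^2}{(f+g)(f+g+k)}\ge\frac1{2N^2(f(\delta/2)+N)}.
\]
So $I$ increases by at least a constant times $\delta/(f(\delta/2)+N)$. The ratio of this quantity to $\delta^2$ tends to infinity, which contradicts maximality. Therefore $m=0$. The same argument applies to $\beta$.
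\end{proof}

\subsection{Escape from convex sets}

\begin{theorem}\label{thm:escape}
Let $K\subset\R^d$ be closed and convex. Suppose that it is not an affine subspace and is not contained in a line. For every $\tau\in(0,\frac12)$ there are $\mu,\nu\in\Pt(K)$, each with two atoms, such that every geodesic from $\mu$ to $\nu$ satisfies
\begin{equation}\label{eq:escape}
\mu_t(K)<\frac12+\tau\quad\text{and}\quad\mu_t\big(\conv(\supp\mu\cup\supp\nu)\big)<\tau\qquad\text{for all }t\in[\tau,1-\tau].
\end{equation}
The first inequality also holds for every geodesic whose endpoints are sufficiently close to $\mu$ and $\nu$ in $W$.
\end{theorem}

\begin{remark}
For the unit ball, the construction below can be taken to be \eqref{eq:example}. Measures with a smooth positive density on the closed ball are $W$-dense in $\Pt(\overline B)$. So the first inequality in \eqref{eq:escape} also occurs for such endpoints.
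\end{remark}

\begin{proof}
\step1 Choose $y_1$ in the relative boundary of $K$, and a unit vector $e$ parallel to the affine hull of $K$ such that $(x-y_1)\cdot e\le0$ on $K$. Since $K$ has dimension at least two, there is $y_2$ in its relative interior such that $p=y_2-y_1$ is not parallel to $e$. Let $v$ be the component of $e$ orthogonal to $p$, so that $v\cdot e>0$. Take
\[
u_1=0,\qquad u_2=v,\qquad m_1=1-\tau/2,\qquad m_2=\tau/2.
\]
For small $\eps$, both $\mu$ and $\nu_\eps$ belong to $\Pt(K)$. The convex hull of their supports lies in $y_1+Q$, where $Q=\{\xi:\xi\cdot p\ge|\xi||p|/2\}$. The closed cone $Q$ meets $\R v$ only at the origin.

Suppose that \eqref{eq:escape} fails along a sequence $\eps\to0$, for some geodesics and some times $t_\eps\to t\in[\tau,1-\tau]$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:two}, along a subsequence $\rho_{1,t_\eps}^\eps$ converges to a measure of mass $m_1$ with an even density on $\R v$. This limit gives mass $m_1/2$ to the closed half-space $\{\xi\cdot e\le0\}$ and no mass to $Q$. The second Voronoi cell has mass $m_2+o(1)$. By the portmanteau theorem,
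\[
\limsup\mu_{t_\eps}^\eps(K)\le\frac{m_1}2+m_2=\frac12+\frac\tau4,\qquad\limsup\mu_{t_\eps}^\eps(y_1+Q)\le\frac\tau2.
\]
This is a contradiction. Hence $\nu=\nu_\eps$ has the required property for all small $\eps$.

\step2 Suppose that the last assertion fails. Then there are geodesics $(\mu_t^k)$ whose endpoints converge in $W$ to $\mu$ and $\nu$, and times $t_k\to t\in[\tau,1-\tau]$, with $\mu_{t_k}^k(K)\ge\frac12+\tau$. The lengths of these geodesics converge to $\lsw(\mu,\nu)$. The second moment of a measure equals $d\,SW^2(\cdot,\delta_0)$, so the measures $\mu_{t_k}^k$ have bounded second moments. A subsequence converges narrowly to some $\mu'\in\Pt(\R^d)$ with $\mu'(K)\ge\frac12+\tau$. By lower semicontinuity,
\[
\lsw(\mu,\mu')\le t\,\lsw(\mu,\nu),\qquad\lsw(\mu',\nu)\le(1-t)\,\lsw(\mu,\nu).
\]
Concatenation gives a geodesic from $\mu$ to $\nu$ that passes through $\mu'$ at time $t$. This contradicts Step 1$^\circ$.
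\end{proof}

We finish by showing that both exceptions in Theorem~\ref{thm:escape} are necessary.

\begin{theorem}[Classification]\label{thm:class}
Let $K\subset\R^d$ be nonempty and closed. Every two measures in $\Pt(K)$ are joined by at least one geodesic contained in $\Pt(K)$ if and only if $K$ is an affine subspace or a convex subset of a line.
\end{theorem}

\begin{proof}
\step1 For two measures on a common line, $SW=W/\sqrt d$, so their displacement interpolation is a geodesic. This settles the case of convex subsets of a line. Between $\delta_x$ and $\delta_y$ the geodesic is unique, because $\lsw=SW$ forces its quantile process to be a segment in the Hilbert space $L^2(\Omega)$. Hence a set with the stated property is convex, and necessity follows from Theorem~\ref{thm:escape}.

\step2 After a rigid motion, it remains to treat $K=\R^k\times\{0\}$ with $1\le k<d$. It suffices to find a map $\Pi:\Pt(\R^d)\to\Pt(K)$ that is $1$-Lipschitz for $SW$ and fixes $\Pt(K)$. Such a map sends a geodesic with endpoints in $\Pt(K)$ to a geodesic with the same endpoints.

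Let $G$ be a $k\times(d-k)$ matrix of independent standard Gaussians. Let $\chi>0$ be such that $\chi^2$ has the chi-square law with $k+2$ degrees of freedom. Let $(x',x'')\sim\mu$, and take these three variables independent. Define $\Pi\mu$ as the law of $(x'+Gx''/\chi,\,0)$. It has a finite second moment since $\Ex\chi^{-2}=1/k$, and $\Pi\mu=\mu$ for $\mu\in\Pt(K)$.

The function $N(a)=W^2(\hat\mu^a,\hat\nu^a)$ is homogeneous of degree two. Let $g=(g',g'')$ be a standard Gaussian in $\R^k\times\R^{d-k}$, independent of $\chi$, and let $\omega=g'/|g'|$. Weighting the law of $|g'|$ by $|g'|^2/k$ gives the law of $\chi$. Therefore
\begin{equation}\label{eq:gauss}
d\,SW^2(\mu,\nu)=\Ex N(g)=\Ex\big[|g'|^2N(\omega,g''/|g'|)\big]=k\,\Ex N(\omega,g''/\chi).
\end{equation}
For fixed $\omega$, the vector $G^\top\omega$ has the law of $g''$. So the projection of $\Pi\mu$ in the direction $(\omega,0)$ is the average of $\hat\mu^{(\omega,g''/\chi)}$ over $g''$ and $\chi$, and likewise for $\nu$. Apply \eqref{eq:gauss} to $\Pi\mu$ and $\Pi\nu$, and use the joint convexity of $W^2$:
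\[
d\,SW^2(\Pi\mu,\Pi\nu)=k\,\Ex W^2\big(\widehat{\Pi\mu}^{(\omega,0)},\widehat{\Pi\nu}^{(\omega,0)}\big)\le k\,\Ex N(\omega,g''/\chi)=d\,SW^2(\mu,\nu).\qedhere
\]
\end{proof}

\begin{remark}
It is observed in~\cite[Remark 4.7]{PS} that the nearest-point projection onto a ball is not a contraction for $SW$. Theorem~\ref{thm:escape} shows that no retraction of $\Pt(\R^d)$ onto $\Pt(\overline B)$ is $1$-Lipschitz for $SW$, whether or not it comes from a map of $\R^d$.

In our examples a fixed fraction of the mass leaves the ball, but its typical distance from the ball is of order $\eps^2$. We do not know whether all geodesics between measures on the unit ball remain in a ball whose radius depends only on $d$.
\end{remark}

\end{document}
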